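# Bearing-Constrained Leader-Follower Formation with Bounded Disturbances: A Short Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorems of Nguyen, Vu, Pham and Trinh on adaptive variable-structure formation control. The followers are single integrators with disturbances of unknown bound, and the target is infinitesimally bearing rigid with at least two leaders. The displacement-based law converges globally. The bearing-only law converges along every solution that remains collision-free, and no collision occurs if the initial Lyapunov value is below a threshold. The proof rests on two observations. The bearing potential is convex, which replaces the estimates linking it to the bearing Laplacian. The adaptive gains are monotone, which replaces Barbalat's lemma. The disturbances, and a common velocity of the leaders, need only be bounded and measurable.

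## I. Introduction

In bearing-based formation control, a group of agents must reach a shape specified by the directions between neighbors. Directions can be measured by a camera, but they depend nonlinearly on the positions and are undefined at a collision. The stability analysis of a bearing-only law is therefore usually longer than that of its displacement-based counterpart.

Bearing rigidity in arbitrary dimension, and the role of two leaders in fixing a formation, were studied in [2], [3]. The authors in [4] designed gradient laws for distance-weighted bearing costs, and excluded spurious critical points by differentiating along lines through the target. The work [5] related one such cost to the bearing Laplacian through several inequalities. The authors in [1] added signum feedback with adaptive gains to reject disturbances of unknown bound. Leaderless formations were later considered in [7], where the disturbances are again uniformly continuous and the displacement-based analysis again uses Barbalat's lemma.

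This paper focuses on the main result of [1], its Theorem 2 on bearing-only control. The original proof imports two lemmas from [5] and combines them with an eigenvalue bound and an edge-length bound. It then solves a quadratic inequality for the formation error, derives a collision lemma from the root, and applies Barbalat's lemma.

These steps can be avoided. The cost of an edge with displacement $z$, bearing $g=z/\|z\|$ and desired bearing $g^*$ is

$$\tfrac12\|z\|\,\|g-g^*\|^2=\|z\|-g^{*\top}z .$$

The left-hand expression is described as non-convex in [6, Sec. IV-A]. The right-hand expression is a norm minus a linear function, so the cost is in fact convex. The chord inequality then confines the trajectory, and the tangent inequality bounds the cost by the measured error. That error is integrable because it drives bounded gains, and convergence follows. The same argument on the gains also gives the other three theorems of [1].

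The control laws and Lyapunov functions below are those of [1]. Adding a squared gain error to a potential is standard in adaptive sliding-mode control [8]. Deducing integrability of an error from a bounded monotone gain is standard in high-gain adaptive control [9]. Convexity of the total edge length was noted for the consensus problem in [6]. The contribution here is to use convexity of the formation cost to reduce the analysis to these elementary ideas.

Section II fixes the setting. Sections III and IV treat the displacement-based and bearing-only laws, Section V treats moving leaders, and Section VI concludes. The main result, Theorem 2, needs only Section II and Lemmas 1 and 2.

*Notations.* The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The function $\operatorname{sgn}$ acts entrywise. A sum $\sum_{\mathcal E}$ counts each undirected edge once. Relations involving time derivatives hold almost everywhere.

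## II. Problem statement

### A. Bearing rigidity theory

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. For positions $p_1,\dots,p_n\in\mathbb R^d$, $d\ge2$, put $z_{ij}=p_j-p_i$. The configuration $p$ is *collision-free* if its points are distinct, and its bearings are then $g_{ij}=z_{ij}/\|z_{ij}\|$.

Fix a collision-free target $p^*$ with displacements $z^*_{ij}$ and bearings $g^*_{ij}$, and let $P_{ij}=I_d-g^*_{ij}g^{*\top}_{ij}$. The bearing Laplacian $L^*$ is the matrix of the quadratic form

$$x^\top L^*x=\sum_{\mathcal E}\|P_{ij}(x_j-x_i)\|^2 .$$

The target is *infinitesimally bearing rigid* if this form vanishes only on translations and scalings, that is, on vectors with $x_i=a+bp_i^*$ for some $a\in\mathbb R^d$ and $b\in\mathbb R$.

### B. Problem formulation

**Assumption 1.** The agents' reference frames are aligned, and:

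(i) The target is infinitesimally bearing rigid.

(ii) The leaders $1,\dots,l$, where $2\le l<n$, stay at their target positions.

(iii) The followers obey

$$\dot p_i=u_i+w_i(t),\qquad i>l, \tag{1}$$

where $w_i$ is measurable and $\|w_i(t)\|_\infty\le\beta$. The agents do not know $\beta$.

The goal is to show that the error $\delta=p-p^*$ tends to zero. It lies in the subspace

$$X=\{\delta\in\mathbb R^{dn}:\delta_1=\dots=\delta_l=0\}.$$

If $a+bp_1^*=a+bp_2^*=0$, then $b=0$ and $a=0$. So the quadratic form is positive definite on $X$, a fact known from [3]:

$$\sum_{\mathcal E}\|P_{ij}(\delta_j-\delta_i)\|^2\ge\lambda\|\delta\|^2\qquad(\delta\in X). \tag{2}$$

Here $\lambda>0$ is the least eigenvalue of the follower block of $L^*$.

As in [1], solutions are taken in the sense of Filippov. They are locally absolutely continuous and satisfy the equations with each $\operatorname{sgn}(x)$ replaced by a vector $s$. This vector agrees with $\operatorname{sgn}(x)$ at the nonzero entries of $x$, and its other entries lie in $[-1,1]$. In particular,

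$$x^\top s=\|x\|_1. \tag{3}$$

The only result we import is the basic existence and continuation theorem [10, §7]. Suppose the state space $\Omega$ is open, and the right-hand side is measurable and bounded on $[0,\infty)\times K$ for each compact $K\subset\Omega$. Then a solution starts from every point of $\Omega$, and a maximal solution that stays in a compact subset of $\Omega$ is defined on $[0,\infty)$. Both closed loops below meet these hypotheses. All solutions are taken maximal, and uniqueness is not needed.

## III. Displacement-based formation control

### A. Control law

The first law of [1] has one gain $\gamma_{ij}=\gamma_{ji}$ per edge and a rate $\kappa>0$:

$$u_i=-\sum_{j\in\mathcal N_i}\gamma_{ij}P_{ij}\operatorname{sgn}(q_{ij}),\qquad q_{ij}=P_{ij}(p_i-p_j),\qquad \dot\gamma_{ij}=\kappa\|q_{ij}\|_1. \tag{4}$$

Since $q_{ji}=-q_{ij}$, each edge carries a single signum term, and $s_{ji}=-s_{ij}$.

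### B. Stability analysis

The following scalar lemma serves both control laws.

**Lemma 1.** Let $W\ge0$ and finitely many gains $\gamma_k$ be locally absolutely continuous on $[0,T)$. Suppose that

$$\dot\gamma_k=\kappa_ky_k,\qquad \dot W\le\sum_k(c_k-\gamma_k)\,y_k, \tag{5}$$

with functions $y_k\ge0$ and constants $\kappa_k>0$, $c_k\in\mathbb R$.

(i) The function $V=W+\sum_k(\gamma_k-c_k)^2/(2\kappa_k)$ is nonincreasing. Hence $W\le V(0)$ and the gains are bounded.

(ii) If $T=\infty$ and $W\le C\sum_ky_k$ for a constant $C$, then the gains have finite limits and $W\to0$.

*Proof.* By (5), $\dot V\le0$, which gives (i). For (ii), the gains and $V$ are monotone and bounded, so they converge. Therefore $W$ converges too. Its limit is zero because

$$\int_0^\infty W\,dt\le C\sum_k\frac{\gamma_k(\infty)-\gamma_k(0)}{\kappa_k}<\infty. \qquad\blacksquare$$

**Theorem 1.** Under Assumption 1, every solution of (1), (4) is defined on $[0,\infty)$, and:

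(i) $p(t)\to p^*$.

(ii) Each gain $\gamma_{ij}$ has a finite limit $\gamma_{ij}^*$.

(iii) If every $\gamma^*_{ij}$ exceeds $\gamma_0:=\beta\sqrt{dn/\lambda}$, then $p(t)=p^*$ after a finite time.

*Proof.* Put $W=\frac12\|\delta\|^2$ and $y_{ij}=\|q_{ij}\|_1$. Since $q_{ij}=P_{ij}(\delta_i-\delta_j)$, inequality (2) gives

$$\sqrt\lambda\,\|\delta\|\le\sum_{\mathcal E}y_{ij}. \tag{6}$$

The leaders have $\delta_i=0$, so the control terms in $\dot W=\sum_{i>l}\delta_i^\top(u_i+w_i)$ can be grouped by edges. By (3), edge $(i,j)$ contributes $-\gamma_{ij}q_{ij}^\top s_{ij}=-\gamma_{ij}y_{ij}$. The disturbances contribute at most $\beta\sqrt{dn}\,\|\delta\|$. Thus (6) yields

$$\dot W\le\sum_{\mathcal E}(\gamma_0-\gamma_{ij})\,y_{ij}. \tag{7}$$

By Lemma 1(i) the state is bounded, so the solution is defined on $[0,\infty)$. Since $\delta$ is bounded, (6) gives $W\le C\sum_{\mathcal E}y_{ij}$. Lemma 1(ii) now proves (i) and (ii).

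In case (iii), there is $\varepsilon>0$ such that all gains eventually exceed $\gamma_0+\varepsilon$. From then on, (6) and (7) give $\dot W\le-\varepsilon\sqrt\lambda\,\|\delta\|$. So $\|\delta\|$ decreases at rate at least $\varepsilon\sqrt\lambda$ until it reaches zero, where it stays. $\blacksquare$

**Remark 1.** This contains [1, Theorem 1], with the same $\gamma_0$. Uniform continuity of the disturbance is not needed. Neither is the extra hypothesis in part (iii) there, on how closely the gains approach their limits.

## IV. Bearing-only based formation control

### A. Control law

The second law of [1] has one gain $\gamma_i$ and one rate $\kappa_i>0$ per follower:

$$u_i=-\gamma_i\operatorname{sgn}(r_i),\qquad r_i=\sum_{j\in\mathcal N_i}(g^*_{ij}-g_{ij}),\qquad\dot\gamma_i=\kappa_i\|r_i\|_1. \tag{8}$$

Its state space $\Omega$ consists of the pairs $(\delta,\gamma)$ with $\delta\in X$ and $p^*+\delta$ collision-free.

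### B. Stability analysis

Define the bearing potential on all of $X$, including configurations with collisions, by

$$F(\delta)=\sum_{\mathcal E}\big(\|z_{ij}\|-g_{ij}^{*\top}z_{ij}\big),\qquad z_{ij}=z^*_{ij}+\delta_j-\delta_i .$$

**Lemma 2.** Under Assumption 1, $F$ is convex, $F(0)=0$, and $F>0$ elsewhere on $X$. Moreover:

(i) For each $\rho>0$ there is $\mu_\rho>0$ such that $F(\delta)\ge\mu_\rho\|\delta\|$ whenever $\|\delta\|\ge\rho$.

(ii) At a collision-free configuration, $\nabla_{\delta_i}F=r_i$ for $i>l$, and $F(\delta)\le\|\delta\|\sum_{i>l}\|r_i\|_1$.

*Proof.* Each summand is a norm minus a linear function of $z_{ij}$, and $z_{ij}$ is affine in $\delta$. So $F$ is continuous and convex, and clearly $F(0)=0$. By the Cauchy–Schwarz inequality, each summand is nonnegative and vanishes only if $z_{ij}$ is a multiple of $g^*_{ij}$. In that case $P_{ij}(\delta_j-\delta_i)=0$. By (2), $F(\delta)=0$ therefore forces $\delta=0$.

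(i) Let $\rho\mu_\rho>0$ be the minimum of $F$ on the sphere of radius $\rho$ in $X$. With $\tau=\rho/\|\delta\|\le1$, convexity gives $\rho\mu_\rho\le F(\tau\delta)\le\tau F(\delta)$.

(ii) The summand of edge $(i,j)$ has gradient $g^*_{ij}-g_{ij}$ with respect to $\delta_i$, so $\nabla_{\delta_i}F=r_i$. A convex function lies above its tangent plane, so $0=F(0)\ge F(\delta)-\sum_{i>l}r_i^\top\delta_i$. Finally, $r_i^\top\delta_i\le\|r_i\|_1\|\delta\|$. $\blacksquare$

We can now prove the main theorem.

**Theorem 2.** Let Assumption 1 hold. Choose any constants $c_i\ge\beta$, and put

$$V=F(\delta)+\sum_{i>l}\frac{(\gamma_i-c_i)^2}{2\kappa_i},\qquad N=\min_{i\ne j}\|p_i^*-p_j^*\|.$$

(i) Along every solution of (1), (8) that is collision-free on $[0,\infty)$, the error is bounded, $p(t)\to p^*$, and each gain has a finite limit.

(ii) For each $\theta\in(0,N)$, the number

$$\alpha=\inf\{F(\delta):\ \delta\in X,\ \|p_i-p_j\|<\theta\text{ for some }i\neq j\}$$

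is positive. If $V(0)<\alpha$, then every solution is defined on $[0,\infty)$ and satisfies $\|p_i(t)-p_j(t)\|\ge\theta$ for all $i\ne j$ and $t\ge0$. In particular, the conclusions of (i) hold.

*Proof.* Consider a solution on its maximal interval $[0,T)$. The function $F$ is smooth at collision-free configurations, so the ordinary chain rule and (3) give

$$\dot F=\sum_{i>l}r_i^\top(w_i-\gamma_is_i)\le\sum_{i>l}(\beta-\gamma_i)\|r_i\|_1. \tag{9}$$

Since $c_i\ge\beta$, Lemma 1 applies with $W=F$ and $y_i=\|r_i\|_1$. Hence the gains are bounded and $F\le V(0)$ on $[0,T)$. By Lemma 2(i), $\|\delta\|\le C:=\max\{1,V(0)/\mu_1\}$.

(i) Here $T=\infty$, and Lemma 2(ii) gives $F\le C\sum_{i>l}y_i$. By Lemma 1(ii), the gains converge and $F\to0$. For each $\rho>0$ we eventually have $F<\rho\mu_\rho$, and then $\|\delta\|<\rho$ by Lemma 2(i). So $\delta\to0$.

(ii) If $\|p_i-p_j\|<\theta$ with $i\ne j$, then $\|\delta_i\|+\|\delta_j\|>N-\theta$, so $\|\delta\|>\rho:=(N-\theta)/2$. Lemma 2(i) gives $\alpha\ge\rho\mu_\rho>0$. If $V(0)<\alpha$, then $F<\alpha$ on $[0,T)$, so all distances are at least $\theta$ by the definition of $\alpha$. The state is also bounded, so it stays in a compact subset of $\Omega$. Hence $T=\infty$. $\blacksquare$

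**Remark 2.** With $r_i$ defined by (8) for all $n$ agents,

$$\sum_{i=1}^np_i^\top r_i=\sum_{\mathcal E}z_{ij}^\top(g_{ij}-g^*_{ij})=F.$$

So when all $c_i$ equal one constant larger than $\beta$, $V$ is exactly the Lyapunov function of [1]. Part (ii) then gives [1, Theorem 2], and part (i) gives [1, Lemma 4].

Nothing is lost in the size of the threshold. By definition, $\alpha$ is the largest level for which $F<\alpha$ guarantees separation $\theta$. It is therefore at least as large as a level obtained by estimating $\|\delta\|$ from $F$, as in [1, Lemma 5].

**Remark 3.** Two supplements hold for the solutions in Theorem 2(i). The Hessian of $F$ at $0$ is the form $\sum_{\mathcal E}\|P_{ij}(\delta_j-\delta_i)\|^2/\|z^*_{ij}\|$, which is positive definite on $X$ by (2). Taylor's theorem thus gives $a>0$ such that, near $0$,

$$\sum_{i>l}\|r_i\|_1\ge a\max\{\|\delta\|,\sqrt F\}.$$

First, if all limiting gains exceed $\beta$, then (9) eventually gives $\dot F\le-\varepsilon\sqrt F$ for some $\varepsilon>0$. The target is then reached in finite time. Second, $\|\delta\|$ is integrable, and so is $\|r_i\|_1=O(\|\delta\|)$ for each leader. Hence the unused leader gains, which appear formally in the stacked equations of [1], converge as well.

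## V. Application in formation tracking

Suppose now that the leaders share a bounded measurable velocity $v^*(t)$, so that the target is $p_i^*(t)=p_i^*(0)+\int_0^tv^*(\tau)\,d\tau$. Let $\beta'$ be any bound on $\|w_i(t)-v^*(t)\|_\infty$ over all followers and times, for example $\beta'=\beta+\sup_t\|v^*(t)\|_\infty$.

**Theorem 3.** Let Assumption 1 hold for this moving target. Then Theorems 1 and 2 hold with $\beta$ replaced by $\beta'$, and with convergence meaning $p(t)-p^*(t)\to0$.

*Proof.* Put $\delta=p-p^*(t)$. The target displacements $z^*_{ij}$ are constant. So the control laws, the distances and $F$ are the same functions of $(\delta,\gamma)$ as before. Moreover, $\dot\delta_i=u_i+(w_i-v^*)$ for $i>l$. This is the stationary error system with disturbance bound $\beta'$. $\blacksquare$

**Remark 4.** This gives [1, Theorems 3 and 4]. Theorem 4 there does not restate the condition on the reference gain in $V$. We read that gain as bounding the total disturbance $w_i-v^*$, as the reduction to stationary leaders in [1] requires.

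## VI. Conclusions

For an infinitesimally bearing rigid target with at least two leaders, the four theorems of [1] follow from one scalar lemma and, in the bearing-only case, convexity of the potential. The proof needs no comparison inequality between that potential and the bearing Laplacian, no Barbalat lemma and no continuity of the bounded disturbances. As in [1], the bearing-only law is guaranteed to avoid collisions only below a threshold on the initial Lyapunov value. The modified laws discussed in the remarks of [1] have not been considered here.
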